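# Sharp Time Scales for Neural Collapse Emergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse has been proposed as a common mechanism behind grokking and information-bottleneck compression. The main dynamical result supporting this view, due to Sakamoto and Sato and based on work of Jacot et al., brings the rescaled within-class variance below $\epsilon$ in $O(\epsilon^{-2}\log(1/\epsilon))$ gradient steps. It needs a step size of order $\epsilon$ and gives no lower bound. We prove that, with any sufficiently small step size $\eta$ and weight decay $\lambda$, the variance after $\tau$ steps is $O(e^{-2\eta\lambda\tau}+\lambda)$. The result holds for any smooth backbone followed by two linear layers, and it reduces the step count to $O(\epsilon^{-1}\log(1/\epsilon))$. The exponent $1$ is optimal for small fixed hyperparameters. When the interpolating solutions are nondegenerate, the term $\lambda$ improves to $\lambda^2$ and the exponent to $1/2$, which is again optimal. We also prove that collapse is delayed for almost every admissible initialization, and that it can fail if the last hidden layer is nonlinear.

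## 1 Introduction

A neural network can keep changing long after it has fitted its training set. Test accuracy may rise late, as in *grokking* (Power et al., 2022). Representations may shed information about the input, as in the compression phase of the *information bottleneck* (IB) (Shwartz-Ziv & Tishby, 2017). Features of the same class may merge, as in *neural collapse* (Papyan et al., 2020).

Sakamoto & Sato (2025) connect these phenomena through a rescaled within-class variance, RNC1. Their Theorem 4.3, which builds on Jacot et al. (2025), treats pyramidal multilayer perceptrons (MLPs) ending in two linear layers. It gives $\mathrm{RNC1}=O(\epsilon_1+\epsilon_2)$ after order $(\eta\lambda)^{-1}\log(1/\epsilon_2)$ steps, provided that $\lambda=O(\epsilon_1)$ and $\eta=O(\epsilon_2)$. This leaves open whether either restriction is necessary. As an upper bound, it also does not show that collapse happens later than fitting.

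We address these questions as follows.

- First, we bound the within-class variance at a fixed step size, for any smooth backbone and any data distribution. For wide heads the bound is two-sided (Theorem 3.4).
- Second, we remove the restriction $\eta=O(\epsilon_2)$ and improve the dependence on $\lambda$ for analytic and for regular problems (Theorem 4.1). For regular problems, switching off weight decay at the end gives $O(\log(1/\epsilon))$ steps (Corollary 4.2).
- Finally, we prove lower bounds within the original MLP setting. They concern the delay (Theorem 4.3), the dependence on $\lambda$ (Theorem 4.4), and the need for a linear head (Proposition 4.5).

The table lists the steps needed to reach and keep $\mathrm{RNC1}\le\epsilon$ with small fixed $\eta,\lambda$.

| Setting | Upper bound | Worst-case lower bound |
|---|---|---|
| Sakamoto & Sato (2025) | $\epsilon^{-2}\log(1/\epsilon)$ | none |
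| This work, general | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-1+\delta}$ for every $\delta>0$ |
| This work, regular problems | $\epsilon^{-1/2}\log(1/\epsilon)$ | $\epsilon^{-1/2}$ |

**Notation.** There are $N$ training inputs $x_i$ in a bounded set $\mathcal X$, divided into $K\ge2$ nonempty classes. The columns of $X$ are the inputs and the columns of $Y$ are their one-hot labels. We write $\|\cdot\|$ for Euclidean and spectral norms, $|\cdot|$ for the Frobenius norm, $s_j(\cdot)$ for the $j$-th largest singular value, and $A^+$ for the pseudoinverse.

Positive constants $c,C$ may change between lines. They may depend on the network, the data and the initialization, but never on $\eta,\lambda,\tau,\epsilon$. We write $a\asymp b$ if $cb\le a\le Cb$. The phrase "small $\eta,\lambda$" means $0<\eta\le\eta_0$ and $0<\lambda\le\lambda_0$ for constants $\eta_0,\lambda_0$ of the same kind.

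## 2 Related Work

**Grokking.** Lyu et al. (2024) obtain delayed generalization from a transition between the kernel and rich regimes. Boursier et al. (2025) show that gradient flow with vanishing weight decay first interpolates and then drifts along the solution manifold on the time scale $1/\lambda$. Quantitative delays are studied for ridge regression by Xu et al. (2026), through parameter norms by Khanh et al. (2026), and under approximate homogeneity by Wang et al. (2026). The scale $1/(\eta\lambda)$ is therefore familiar. Our contribution is to establish it from both sides for the collapse of trained features.

**Information Bottleneck.** Goldfeld et al. (2019) relate compression to the clustering of representations. Sakamoto & Sato (2025) bound the redundant information by the population within-class variance, which they compare with its empirical version by uniform convergence. Theorem 3.4 applies to the population variance directly.

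**Neural Collapse.** The closest work is that of Jacot et al. (2025) and Sakamoto & Sato (2025). From them we take the two-phase argument and the splitting of features along the row space and kernel of the classifier. We also use their analysis of weight balancedness, a notion going back to Arora et al. (2018).

Other dynamical results concern mean-field training (Wu & Mondelli, 2025) and shallow ReLU networks on orthogonally separable data (Min et al., 2025). Zhao et al. (2026) prove exponential decay, at a fixed step size, of the classifier's row sum under cross-entropy loss. This is a necessary condition for full collapse, but it does not bound the within-class variance. Wang & Jacot (2023) study rank reduction in linear networks with a step size that shrinks with $\lambda$, and use an annealing schedule similar to that of Corollary 4.2.

## 3 Within-Class Variance in Late-Phase Training

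We consider networks of the form
$$f(x)=Ag(x),\qquad g(x)=Bh(x),\qquad A\in\mathbb R^{K\times p},\quad B\in\mathbb R^{p\times q},\tag{1}$$
where $h$ is a trainable backbone. Let $\theta$ collect all parameters, and put $R=f(X)-Y$. Training follows
$$\theta_{\tau+1}=\theta_\tau-\eta\nabla\mathcal L_\lambda(\theta_\tau),\qquad \mathcal L_\lambda(\theta)=\tfrac12|R(\theta)|^2+\tfrac\lambda2\|\theta\|^2.\tag{2}$$

**Assumption 3.1 (Smooth backbone).** Each $h(x_i)$ has a locally Lipschitz derivative in the parameters, and $\sup_{x\in\mathcal X}\|h(x)\|$ is locally bounded in the parameters.

**Assumption 3.2 (Initialization).** There are $\mu,r_0>0$ with $\mu r_0\ge2|R(\theta_0)|$ such that $\|\nabla\mathcal L_0\|\ge\mu|R|$ on the ball $\mathcal B_0=\{\|\theta-\theta_0\|\le r_0\}$.

Assumption 3.2 is the local Polyak–Łojasiewicz condition on which the earlier proofs rest (see Appendix A).

Our lower bounds use the following special case, which we call the **pyramidal setting**. The network is an MLP with $L\ge3$ layers $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, where $A=W_L$, $B=W_{L-1}$ and $h(x)=\sigma(W_{L-2}\cdots\sigma(W_1x))$. The widths satisfy $d_1\ge N$ and $d_2\ge\dots\ge d_L=K$. The activation is *admissible*: $\sigma(0)=0$, and $\sigma'$ is Lipschitz with values in $[\gamma,1]$ for some $\gamma>0$. At initialization, $s_F=s_N(\sigma(W_1X))$ and $\underline s_\ell=s_{d_\ell}(W_\ell)$ for $\ell\ge3$ are positive, and
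$$s_F\Big(\prod_{\ell=3}^L\underline s_\ell\Big)\min\Big\{\frac{s_F}{\|X\|},\underline s_3,\dots,\underline s_L\Big\}\ge2^{L+1}\gamma^{3-L}|R(\theta_0)|.\tag{3}$$
Both assumptions hold in this setting (Lemma B.1).

**Definition 3.3 (Within-class variance).** For a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$ and a vector-valued map $u$, let
$$V_{\mathcal D}(u)=\mathbb E\big\|u(x)-\mathbb E[u(x)\mid y]\big\|^2.$$
We write $\widehat V$ when $\mathcal D$ is the empirical distribution. With $G=\sup_{x\in\mathcal X}\|g(x)\|$, the measure of Sakamoto & Sato is $\mathrm{RNC1}=\widehat V(g)/G^2\in[0,1]$. We set it to zero if $G=0$.

Let $\tau_1$ be the first step at which $\mathcal L_0\le\lambda$, and let $P_\tau$ be the orthogonal projection onto $\ker A_\tau$.

**Theorem 3.4 (Variance law).** *Suppose Assumptions 3.1 and 3.2 hold. Put $E_\pm=\exp(-\eta\lambda\tau\pm C\eta^2\lambda^2\tau)$. For small $\eta,\lambda$, every $\tau\ge\tau_1$ and every $\mathcal D$, the following hold at step $\tau$.*

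*(i) We have $\|P_\tau B_\tau\|\le CE_+$ and*
$$V_{\mathcal D}(g)/G^2\le C\big[V_{\mathcal D}(f)+E_+^2V_{\mathcal D}(h)\big].$$

*(ii) If $[A_0^\top,B_0]$ has full column rank, then $s_q(B_\tau)\ge cE_-$ and*
$$V_{\mathcal D}(g)/G^2\ge c\big[V_{\mathcal D}(f)+E_-^2V_{\mathcal D}(h)\big].$$

The rank condition holds almost everywhere when $p\ge q+K$. For $\tau\le(\eta\lambda)^{-2}$, the two bounds agree up to constants.

The proof is in Appendix B.2. Earlier arguments bound $\|P_\tau B_\tau\|^2$ by the norm of the imbalance $BB^\top-A^\top A$, which picks up an additive error at every discrete step. We instead follow individual vectors through the moving kernel of $A_\tau$. Along these vectors every discretization error is proportional to the quantity being estimated, so no additive error remains.

**Remark 3.5 (IB dynamics).** Let $Z=g(x)+G\xi$ with independent noise $\xi\sim N(0,\varsigma^2I)$. Sakamoto & Sato (2025, Theorem 3.4) prove $I(Z;x\mid y)\le V_{\mathcal D}(g)/(2\varsigma^2G^2)$. Part (i) therefore gives
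$$I(Z;x\mid y)\le C\varsigma^{-2}\big(\mathbb E\|f(x)-e_y\|^2+E_+^2\big),$$
where $e_y$ is the one-hot label. Late in training, the redundant information is thus controlled by the test loss.

## 4 Evolution of Within-Class Variance

### 4.1 Neural Collapse Dynamics

Call the problem **regular** if the differential of $\theta\mapsto f(X)$ is onto at every $\theta$ with $R(\theta)=0$. At such a point $AB$ has rank $K$, so it suffices that the differential of $\theta\mapsto h(X)$ is onto. For linearly independent inputs, this covers three-layer MLPs. It also covers backbones of any depth ending in $h(x)=\sigma(Wz(x)+W'x)$, with $\sigma$ admissible and $W'$ trainable.

Define the collapse time
$$T(\epsilon)=\inf\{\tau:\mathrm{RNC1}(t)\le\epsilon\text{ for all }t\ge\tau\}.$$

**Theorem 4.1 (Time scales at a fixed step size).** *Suppose Assumptions 3.1 and 3.2 hold. For small $\eta,\lambda$ and every $\tau\ge0$,*
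$$\mathcal L_\lambda(\theta_\tau)\le C\big(e^{-c\eta\tau}+\lambda\big),\qquad \mathrm{RNC1}(\tau)\le C\big(e^{-2\eta\lambda\tau}+\lambda^\alpha\big),$$
*where one may take:*

1. *$\alpha=1$ in all cases;*
2. *some $\alpha\in(1,2]$ if each $h(x_i)$ is real-analytic in the parameters;*
3. *$\alpha=2$ if the problem is regular.*

*In particular, $\eta=\eta_0$ and $\lambda=c\epsilon^{1/\alpha}$ give $T(\epsilon)=O(\epsilon^{-1/\alpha}\log(1/\epsilon))$.*

Case 2 includes MLPs of every depth with the Gaussian-smoothed leaky ReLU of Jacot et al. (2025). For regular problems, the term $\lambda^2$ can be removed altogether.

**Corollary 4.2 (Switching off weight decay).** *In case 3, run (2) for $\tau_2\ge\tau_1$ steps and then for $n$ further steps without weight decay. Then $\mathrm{RNC1}\le C(e^{-\eta\lambda\tau_2}+e^{-c\eta n})$. With $\eta=\eta_0$ and $\lambda=\lambda_0$, a total of $O(\log(1/\epsilon))$ steps gives $\mathrm{RNC1}\le\epsilon$.*

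Both results are proved in Appendix B.3.

### 4.2 Lower Bounds

Fitting to a fixed accuracy takes $O(1/\eta)$ steps. The next theorem shows that collapse takes longer by a factor of order at least $1/\lambda$.

**Theorem 4.3 (Delay of collapse).** *Consider the pyramidal setting with small $\eta,\lambda$.*

*(i) Let the depth be arbitrary, with $p>K$ and $N>K$. For $\theta_0$ outside a Lebesgue-null set,*
$$\mathrm{RNC1}(\tau)\ge c\qquad\text{whenever}\quad C/\eta\le\tau\le c/(\eta\lambda).$$
*If $\lambda=0$, the same bound holds for all $\tau\ge C/\eta$.*

*(ii) Let $L=3$, and let $[A_0^\top,B_0]$ have full column rank. Suppose some training input lies in the span of the differences $x_i-x_j$ of same-class inputs. Then, for $C\lambda\le\epsilon\le c$,*
$$T(\epsilon)=\frac{\log(1/\epsilon)+O(1)}{2\eta\lambda}.$$
*The lower bound in this formula holds on the larger range $\lambda^3\le\epsilon\le c$.*

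The span condition holds whenever the empirical within-class covariance of the inputs is nonsingular. Sakamoto & Sato raise the possibility of collapse without weight decay. Part (i) rules it out in this setting, for almost every initialization.

We next show that the exponents $\alpha=1$ and $\alpha=2$ cannot be raised.

**Theorem 4.4 (Optimality of the exponents).**

*(i) For every even $k\ge2$, there is an instance of the pyramidal setting with $L=3$ and a $C^\infty$ activation such that, for all small $\eta,\lambda$ and $\epsilon\le c$,*
$$\liminf_{\tau\to\infty}\mathrm{RNC1}(\tau)\ge c\lambda^{2k/(2k-1)},\qquad T(\epsilon)\ge c\,\epsilon^{-1+1/(2k)}\log(1/\epsilon).$$

*(ii) In the pyramidal setting with $L=3$, let the inputs be nonzero and orthogonal. Suppose $x_1,x_2$ share a class and $\|x_2\|<\gamma\|x_1\|$. The problem is regular, and $\liminf_\tau\mathrm{RNC1}(\tau)\ge c\lambda^2$ for small $\eta,\lambda$. If also $p>K$, then for almost every $\theta_0$ we have $T(\epsilon)\ge c\epsilon^{-1/2}$ for all small $\eta,\lambda$ and $\epsilon\le c$.*

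Finally, the linearity of the last hidden layer cannot simply be dropped.

**Proposition 4.5 (Nonlinear last hidden layer).** *Let $L\ge3$, and let $\sigma$ be admissible, convex and $C^2$, with $\sigma''(0)>0$. Replace $g=Bh$ by $g=\sigma(Bh)$. There is an instance satisfying all other conditions of the pyramidal setting for which $\mathrm{RNC1}(\tau)\ge c$ for all $\tau$ and all small $\eta,\lambda$.*

The proofs are in Appendices B.4–B.6.

## 5 Conclusion

Neural collapse in networks with a linear head does not require a vanishing step size. The time scale is $1/(\eta\lambda)$, and the attainable variance depends on how degenerate the interpolating solutions are. The resulting complexity exponents, $1$ in general and $1/2$ for regular problems, are optimal for small fixed hyperparameters.

Our constants are not optimized and may be large. We also do not prove that the test error falls: the component controlled by Theorem 3.4 lies in the kernel of the classifier, so a proof of grokking needs further information about the backbone. Large step sizes and cross-entropy loss are not covered.

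## A Further Comparison with Related Work

The fitting phase in Jacot et al. (2025), and hence in Sakamoto & Sato (2025), is derived from the hypothesis of Proposition 4.5 of the former paper. That hypothesis is $\|\nabla\mathcal L_0\|^2\ge\frac a2\mathcal L_0$ on a ball of radius $r_0\ge8\sqrt{\mathcal L_\lambda(\theta_0)/a}$. With $\mu=\sqrt a/2$, it gives $\|\nabla\mathcal L_0\|\ge\mu|R|$ and $\mu r_0\ge2\sqrt2|R(\theta_0)|$. It therefore implies Assumption 3.2.

Our sufficient condition (3) has the same form as their initialization condition, but a different constant. The difference does not affect the comparison. Our upper bound on RNC1 needs only an iterate with $\mathcal L_\lambda\le C\lambda$ within $C\eta^{-1}\log(1/\lambda)$ steps, which is the first-phase conclusion of both papers. The examples in Theorem 4.4(i) and Proposition 4.5 have $R(\theta_0)=0$, so they satisfy the initialization condition with any constant.

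## B Proof of Main Results

### B.1 Preliminaries

The arguments in this subsection are standard; see Oymak & Soltanolkotabi (2019), Nguyen & Mondelli (2020) and Jacot et al. (2025).

Put $\kappa=\eta\lambda$, $\rho=1-\kappa$ and $M^2=2+(\|\theta_0\|+r_0)^2$. Let $\beta$ be a Lipschitz constant of $\nabla\mathcal L_0$ on $\{\|\theta\|\le M+2\}$. We take $\lambda_0\le1/2$ and $\eta_0(\beta+1)\le1/8$. We also take $\eta_0$ so small that every step from $\{\|\theta\|\le M+1\}$ has length at most $1$.

**Lemma B.1.** *In the pyramidal setting, Assumptions 3.1 and 3.2 hold, and the differential of $W_2\mapsto g(X)$ is onto throughout $\mathcal B_0$.*

*Proof.* Assumption 3.1 is immediate. Let $r_0$ be half the minimum in (3). On $\mathcal B_0$, Weyl's inequality gives $s_N(\sigma(W_1X))\ge s_F/2$ and $s_{d_\ell}(W_\ell)\ge\underline s_\ell/2$ for $\ell\ge3$.

The differential of $W_2\mapsto f(X)$ is composed of right multiplication by $\sigma(W_1X)$, left multiplications by $W_3,\dots,W_L$, and $L-3$ entrywise multiplications by values of $\sigma'$. Each factor is onto, which proves the last claim. Multiplying their least singular values gives $\mu=2^{1-L}\gamma^{L-3}s_F\prod_\ell\underline s_\ell$. Condition (3) then reads $\mu r_0\ge2|R(\theta_0)|$. ∎

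**Lemma B.2.** *Let $0\le\lambda\le\lambda_0$ and $\mu>0$. Suppose $\|\theta_t\|\le M+1$ and $\|\nabla\mathcal L_0(\theta_t)\|\ge\max\{\mu|R_t|,8\lambda\|\theta_t\|\}$. Then*
$$|R_{t+1}|\le\big(1-\tfrac34\eta\mu^2\big)|R_t|,\qquad \|\theta_{t+1}-\theta_t\|\le\frac3{2\mu}\big(|R_t|-|R_{t+1}|\big).$$

*Proof.* Let $n=\|\nabla\mathcal L_0(\theta_t)\|$. The step has length at most $\frac98\eta n$. By smoothness,
$$\mathcal L_0(\theta_t)-\mathcal L_0(\theta_{t+1})\ge\Big(\tfrac78-\tfrac1{16}\cdot\tfrac{81}{64}\Big)\eta n^2\ge\tfrac34\eta n^2.$$
The left side is at most $|R_t|(|R_t|-|R_{t+1}|)$. If $R_t\ne0$, we obtain $|R_t|-|R_{t+1}|\ge\frac34\eta\mu n$, which gives both claims. If $R_t=0$, the step is zero. ∎

**Lemma B.3.** *For small $\eta,\lambda$, we have $|R_t|\le|R_0|e^{-c\eta t}$ and $\theta_t\in\mathcal B_0$ for $t\le\tau_1$. Hence $\tau_1\le C\eta^{-1}\log(1/\lambda)$ and $\kappa\tau_1\le1$. For $t\ge\tau_1$,*
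$$\|\theta_t\|\le M,\qquad |R_t|^2\le M^2\lambda,\qquad \sum_{u\ge\tau_1}\eta\|\nabla\mathcal L_\lambda(\theta_u)\|^2\le M^2\lambda,\tag{4}$$
$$s_K(A_t)\asymp1,\qquad s_K(A_tB_t)\asymp1,\qquad G\asymp1.\tag{5}$$

*Proof.* If $t<\tau_1$ and $\theta_t\in\mathcal B_0$, then $\|\nabla\mathcal L_0\|\ge\mu\sqrt{2\lambda}\ge8\lambda M$. Lemma B.2 applies and bounds the path length so far by $3|R_0|/(2\mu)\le3r_0/4$. Induction proves the first claims.

At step $\tau_1$ we have $\mathcal L_\lambda\le\lambda M^2/2$. This inequality forces $\|\theta\|\le M$, so the next step decreases $\mathcal L_\lambda$ by at least $\frac\eta2\|\nabla\mathcal L_\lambda\|^2$. A second induction gives (4).

For small $\lambda$ we have $|R_t|\le1/2$. Since $s_K(Y)\ge1$, it follows that $s_K(A_tB_th_t(X))\ge1/2$ and $\|f_t(x_i)\|\ge1/2$. All factors are bounded above, which gives (5). ∎

By (4), every limit point of the iterates is stationary for $\mathcal L_\lambda$.

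Define $F_t=(\eta/\rho)R_th_t(X)^\top$. The updates of the head are
$$A_{t+1}=\rho(A_t-F_tB_t^\top),\qquad B_{t+1}=\rho(B_t-A_t^\top F_t).\tag{6}$$
Thus $U_t=[A_t^\top,B_t]$ is multiplied on the right by $\rho$ times a matrix within $\|F_t\|$ of the identity. For every $j$,
$$\rho(1-\|F_t\|)s_j(U_t)\le s_j(U_{t+1})\le\rho(1+\|F_t\|)s_j(U_t).\tag{7}$$
Before $\tau_1$ we have $\|F_t\|\le C\eta e^{-c\eta t}\le1/2$. Together with $\kappa\tau_1\le1$, this gives $s_j(U_{\tau_1})\asymp s_j(U_0)$.

### B.2 Proof of Theorem 3.4

In this subsection we restart the clock at $\tau_1$. Since $\kappa\tau_1\le1$, this changes only constants. Note also that $e^{-\kappa t-\kappa^2t}\le\rho^t\le e^{-\kappa t}$.

**Size of the updates.** Let $m_t=\kappa+\eta\|\nabla\mathcal L_\lambda(\theta_t)\|^2/\lambda$. By (4), $\sum_t(m_t-\kappa)\le M^2$. Hence $m_t\le1+M^2$, and for every finite set $I$ and every $u$,
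$$\sum_{t\in I}m_t\le\kappa\,\#I+M^2,\qquad \sum_{t\ge0}e^{-\kappa|t-u|/2}m_t\le C.\tag{8}$$
We have $A^\top Rh(X)^\top=\nabla_B\mathcal L_\lambda-\lambda B$ and $s_K(A_t)\ge c$. Therefore $\|F_t\|\le C(\kappa+\eta\|\nabla\mathcal L_\lambda(\theta_t)\|)$, and so
$$\|F_t\|^2\le C\kappa m_t,\qquad \|F_t\|\le Cm_t.\tag{9}$$
In particular, $\|F_t\|\le C\sqrt\kappa$ is uniformly small.

Let $D_t=B_tB_t^\top-A_t^\top A_t$. Expanding (6) gives
$$D_{t+1}=\rho^2\big(D_t+A_t^\top F_tF_t^\top A_t-B_tF_t^\top F_tB_t^\top\big).$$
Put $b_t=e^{-2\kappa t}+\kappa$. By (8) and (9),
$$\|D_t-\rho^{2t}D_0\|\le C\kappa,\qquad \|D_t\|\le Cb_t,\qquad \sum_{t<\tau}m_tb_t\le C+\kappa^2\tau.\tag{10}$$

**Lemma B.4 (Transport along the kernel).** *The map $P_t:\ker A_{t+1}\to\ker A_t$ is bijective. For a sequence $v_t\in\ker A_t$ with $v_t=P_tv_{t+1}$, put*
$$\xi_t=\rho^{-t}\|B_t^\top v_t\|,\qquad \zeta_t=\rho^{-t}\|D_tv_t\|.$$
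*There is a constant $C_1$ such that*
$$\|v_t\|\le\|v_{t+1}\|\le(1+C_1\kappa m_t)\|v_t\|,\tag{11}$$
$$|\xi_{t+1}-\xi_t|\le C_1m_t(\zeta_t+\kappa\xi_t),\tag{12}$$
$$\zeta_{t+1}\le\rho\zeta_t+C_1m_tb_t\xi_t.\tag{13}$$

*Proof.* Drop the index $t$. Take $v'\in\ker A_{t+1}$, and set $v=Pv'$ and $y=B^\top v'$. By (6), $Av'=Fy$. Hence
$$v'=v+A^+Fy,\qquad y=B^\top v+B^\top A^+Fy.$$
Since $\|B^\top A^+F\|\le1/2$, we have $\|y\|\le2\|B^\top v\|$. The decomposition of $v'$ is orthogonal, so (9) gives (11). The map is therefore injective. It is bijective because both kernels have dimension $p-K$.

Since $Av=0$, we have $BB^\top v=Dv$. Thus
$$\|y\|^2=\|B^\top v\|^2+2\langle Dv,A^+Fy\rangle+\|B^\top A^+Fy\|^2.$$
Dividing the difference of squares by $\|y\|+\|B^\top v\|$ gives
$$\big|\|y\|-\|B^\top v\|\big|\le C\|F\|\|Dv\|+C\|F\|^2\|B^\top v\|.$$
This also holds when that denominator vanishes. By (6), $B_{t+1}^\top v'=\rho(I-F^\top F)y$, so (12) follows from (9).

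Finally,
$$D_{t+1}v'=\rho^2\big(Dv+DA^+Fy+A^\top FF^\top Fy-BF^\top Fy\big).$$
By (9) and (10), the last three terms have norm at most $Cm_tb_t\|B^\top v\|$. This proves (13). ∎

**Upper bound.** Let $w_t=C_1\sum_{u\ge t}\rho^{u-t}m_u$. Then $w_t=C_1m_t+\rho w_{t+1}$, and $w_t\le C$ by (8). Combining (12) and (13) gives
$$\xi_{t+1}+w_{t+1}\zeta_{t+1}\le(1+Cm_tb_t)(\xi_t+w_t\zeta_t).$$
Take any unit vector $v_\tau\in\ker A_\tau$ and transport it backward. By (11), $\|v_0\|\le1$. By (10), $\xi_\tau\le Ce^{C\kappa^2\tau}$. Hence $\|P_\tau B_\tau\|\le CE_+$.

**Lower bound.** Suppose the rank condition holds. By the estimate after (7), $s_{K+q}(U_0)\ge c_0>0$ also at the restarted time zero. Intersect the range of $U_0$ with $\ker A_0$. This gives a subspace $\mathcal V$ of dimension at least $q$ on which
$$v^\top D_0v=\|U_0^\top v\|^2\ge c_0^2\|v\|^2.$$

By (5), there is $c_1>0$ such that $\|B_t^\top v''\|\ge c_1\|v''\|$ for all $v''$ in the row space of $A_t$. Fix $\delta>0$ with $\delta\le c_1/2$ and $8C_1\delta(1+M^2)\le1$. Let $t_0=\lceil T_0/\kappa\rceil$, where $T_0$ is a constant chosen below. If $\kappa$ is small in terms of $T_0$, then (10) gives
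$$\|B_t^\top v\|^2\ge v^\top D_tv\ge\tfrac12c_0^2\rho^{2t}\|v\|^2\qquad(v\in\mathcal V,\ t\le t_0),\tag{14}$$
as well as $\|D_{t_0}\|\le C\rho^{2t_0}$. This proves the bound on $s_q(B_t)$ up to time $t_0$.

For later times, transport $\mathcal V\cap\ker A_{t_0}$ forward. This subspace has dimension at least $q-K$. For a nonzero vector in it, let $z_t=\zeta_t/\xi_t$. By (14), $z_{t_0}\le Ce^{-\kappa t_0}$, with $C$ independent of $T_0$.

We show by an invariant-cone argument that $z_t$ stays small. If $z_u\le\delta$ and $\kappa\le\delta$, then (12) and (13) give
$$\xi_{u+1}\ge\xi_ue^{-2C_1m_u(z_u+\kappa)},\qquad z_{u+1}\le e^{m_u/2}\big(e^{-\kappa}z_u+C_1m_ub_u\big).\tag{15}$$
Suppose $z_u\le\delta$ for $t_0\le u<t$. Unrolling (15) and using (8) yields
$$z_t\le Ce^{-\kappa(t-t_0)/2}z_{t_0}+C\sum_{u=t_0}^{t-1}e^{-\kappa(t-u)/2}m_ub_u\le C_2\big(e^{-\kappa t/2}+\kappa\big),\tag{16}$$
where $C_2$ is independent of $T_0$. Choose $T_0$ large, and then $\eta_0\lambda_0$ small, so that the right side is at most $\delta$ for $t\ge t_0$. By induction, (15) and (16) hold at all times from $t_0$ on.

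By (8) and (16), $\sum_{t_0\le u<\tau}m_u(z_u+\kappa)\le C(1+\kappa^2\tau)$. So (11), (14) and (15) show that every transported vector satisfies
$$\|B_\tau^\top v_\tau\|\ge cE_-\|v_\tau\|,\qquad \|D_\tau v_\tau\|\le\delta\|B_\tau^\top v_\tau\|.$$
For $v''$ in the row space of $A_\tau$, the choice $\delta\le c_1/2$ now gives
$$\begin{aligned}\|B_\tau^\top(v_\tau+v'')\|^2&=\|B_\tau^\top v_\tau\|^2+2\langle D_\tau v_\tau,v''\rangle+\|B_\tau^\top v''\|^2\\&\ge\tfrac12\big(\|B_\tau^\top v_\tau\|^2+c_1^2\|v''\|^2\big).\end{aligned}$$
The orthogonal sums $v_\tau+v''$ form a subspace of dimension at least $q$. By the Courant–Fischer theorem, $s_q(B_\tau)\ge cE_-$.

**Variances.** For every $u\in\mathbb R^q$, we have $Bu=A^+ABu+PBu$ and
$$\|Bu\|\ge\max\big\{\|ABu\|/M,\ s_q(B)\|u\|\big\}.$$
Apply these to $u=h(x)-\mathbb E[h(x)\mid y]$, square, take expectations, and use (5). ∎

### B.3 Proof of Theorem 4.1 and Corollary 4.2

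*Proof of Theorem 4.1.* The loss bound follows from Lemma B.3. For $\tau<\tau_1$, the variance bound follows from $\mathrm{RNC1}\le1$ and $\kappa\tau\le1$.

For $\tau\ge\tau_1$, Theorem 3.4 and $\widehat V(f)\le|R|^2/N$ give
$$\mathrm{RNC1}(\tau)\le C\big(|R_\tau|^2+E_+^2\big).$$
If $\tau\le\kappa^{-2}$, then $E_+^2\le Ce^{-2\kappa\tau}$. Otherwise, for small $\kappa$, we have $E_+^2\le e^{-\kappa\tau}\le e^{-1/\kappa}\le C\lambda^2$. With (4), this proves case 1.

For cases 2 and 3, we claim that there are $\mu_1,\delta_1>0$ and $\nu\in[1,2)$ such that
$$\|\nabla\mathcal L_0\|\ge\mu_1|R|^\nu\qquad\text{on }\{\|\theta\|\le M+1,\ |R|\le\delta_1\}.\tag{17}$$
In case 3, this inequality holds near each zero of $R$ with $\nu=1$. In case 2, we use the gradient inequality of Łojasiewicz (1963): near a zero of a real-analytic function $\Phi$, one has $\|\nabla\Phi\|\ge c|\Phi|^\vartheta$ for some $\vartheta\in(0,1)$. We apply it to $\Phi=\mathcal L_0$. In both cases, finitely many such neighborhoods cover the zeros in the ball. By compactness, they cover the set in (17) when $\delta_1\le1$ is small enough. Taking the largest exponent proves the claim.

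Let $y_t=|R_t|^2$ and $y_*=(\lambda M/\mu_1)^{2/\nu}$. Since $\eta\beta\le1$, smoothness gives, for $t\ge\tau_1$,
$$y_{t+1}\le y_t-\eta\|\nabla\mathcal L_0(\theta_t)\|^2+\eta\lambda^2M^2\le y_t-\eta\mu_1^2(y_t^\nu-y_*^\nu).$$
Because $1\le\nu<2$, small $\eta,\lambda$ satisfy $2\lambda\le\mu_1^2y_*^{\nu-1}\le1/\eta$. If $y_t\le y_*$, it follows that $y_{t+1}\le2y_*$. If $y_t\ge y_*$, it follows that $y_{t+1}\le y_t-2\kappa(y_t-y_*)$. In either case,
$$(y_{t+1}-2y_*)_+\le(1-2\kappa)(y_t-2y_*)_+.$$
Hence $y_\tau\le2y_*+Ce^{-2\kappa\tau}$, which proves the theorem with $\alpha=2/\nu$. ∎

*Proof of Corollary 4.2.* Whenever $s_K(A)\ge c$ and $\|B\|\le C$, the matrix $U=[A^\top,B]$ satisfies
$$s_{K+1}(U)\le\|PB\|\le Cs_{K+1}(U).\tag{18}$$
The first inequality holds because $(I-P)U$ has rank $K$ and $PU=[0,PB]$. For the second, take a unit vector $v\in\ker A$. The span of $v$ and the rows of $A$ has dimension $K+1$. It therefore contains a unit vector $tv+v''$, with $v''$ in the row space, such that $\|U^\top(tv+v'')\|\le s_{K+1}(U)$. The first block gives $\|v''\|\le Cs_{K+1}(U)$. The second then gives $|t|\|B^\top v\|\le Cs_{K+1}(U)$. Since $|t|+\|v''\|\ge1$, (18) follows.

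After step $\tau_2$, apply Lemma B.2 with zero weight decay, using (17) with $\nu=1$. The remaining path has length at most $3M\sqrt\lambda/(2\mu_1)\le1$, so (17) remains applicable. Hence $|R_{\tau_2+n}|\le Ce^{-c\eta n}$, and (5) persists.

The remaining values of $\|F_t\|$ have a bounded sum. By (7), (18) and Theorem 3.4,
$$\|P_{\tau_2+n}B_{\tau_2+n}\|\le C\|P_{\tau_2}B_{\tau_2}\|\le Ce^{-\kappa\tau_2/2}.$$
The identity $g=A^+f+PBh$ completes the proof. ∎

### B.4 Proof of Theorem 4.3

Let $\mathcal C$ be the set of parameters at which $R=0$, $\widehat V(g)=0$, and the differential of $\theta\mapsto g(X)$ is onto.

**Lemma B.5.** *If $p>K$ and $N>K$, the initial points from which the gradient flow of $\mathcal L_0$ converges to a point of $\mathcal C$ form a null set.*

*Proof.* Fix $\theta^*\in\mathcal C$, two distinct indices $i,j$ in the same class, and a unit vector $v\in\ker A^*$. Put $\psi(\theta)=\langle v,g(x_i)-g(x_j)\rangle$, which vanishes on $\mathcal C$. Let $J$ be the Jacobian of $R$.

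By surjectivity, there is a unit direction $w$ that fixes $A$, moves $g(x_i)$ along $v$, and fixes the other features to first order. Thus $J(\theta^*)w=0$ and $\langle\nabla\psi(\theta^*),w\rangle>0$. Since $A^*$ has rank $K$, the Jacobian $J(\theta^*)$ is onto. So $JJ^\top\succeq cI$ on a closed ball of small radius $\delta$ around $\theta^*$. The constants below do not depend on $\delta$.

Let $\mathcal S$ be the Borel set of points whose forward orbits stay in this ball and satisfy $\psi\to0$. Suppose two such orbits $\theta(t),\theta'(t)$ have difference $e(t)=\theta'(t)-\theta(t)$ with $e(0)=sw$ and $s>0$. Put $\bar e=\sup_t\|e(t)\|$.

From $\dot R=-JJ^\top R$ we get $|R(t)|\le C\delta e^{-ct}$. We also have $|R'(0)-R(0)|\le C\delta s$ and
$$\tfrac{d}{dt}(R'-R)=-J'J'^\top(R'-R)-(J'J'^\top-JJ^\top)R.$$
Since $J$ is Lipschitz, $\int_0^\infty|R'-R|\,dt\le C\delta\bar e$. Integrating
$$\dot e=-J'^\top(R'-R)-(J'-J)^\top R$$
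then gives $\|e(t)-sw\|\le C\delta\bar e$. For small $\delta$, it follows that $\bar e\le2s$ and
$$\psi(\theta'(t))-\psi(\theta(t))\ge s\big(\langle\nabla\psi(\theta^*),w\rangle-C\delta\big)>0$$
uniformly in $t$. This contradicts $\psi\to0$ on both orbits. Every line parallel to $w$ therefore meets $\mathcal S$ at most once, and $\mathcal S$ is null by Fubini's theorem.

The interiors of countably many such balls cover $\mathcal C$. An orbit converging to a point of $\mathcal C$ lies in one of the associated sets $\mathcal S$ at some integer time. Each finite-time flow map has a locally Lipschitz inverse, so preimages of null sets are null. ∎

*Proof of (i).* In $\mathcal B_0$, gradient flow satisfies $\frac d{dt}|R|\le-\mu\|\dot\theta\|\le-\mu^2|R|$. It therefore converges to a zero $\theta_\infty$ of $R$ within distance $r_0/2$ of $\theta_0$. By Lemmas B.1 and B.5, $\widehat V(g)>0$ at $\theta_\infty$ unless $\theta_0$ lies in a null set. Choose $\delta$ such that the ball of radius $4\delta$ around $\theta_\infty$ lies in $\mathcal B_0$ and $\mathrm{RNC1}\ge c$ on it.

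On any fixed time interval, Grönwall's inequality shows that (2) tracks the flow with error $O(\eta+\lambda)$. So there is a constant $T_1$ such that, for small $\eta$ and $0\le\lambda\le\lambda_0$, the step $\tau_0=\lceil T_1/\eta\rceil$ satisfies $\|\theta_{\tau_0}-\theta_\infty\|\le\delta$ and $|R_{\tau_0}|\le\mu\delta$.

Every step from $\mathcal B_0$ satisfies
$$\|\theta_{t+1}-\theta_t\|\le\frac3{2\mu}\big(|R_t|-|R_{t+1}|\big)+C\kappa.$$
Indeed, either Lemma B.2 applies, or the step has length at most $9M\kappa$ and changes $|R|$ by $O(\kappa)$. Summing from $\tau_0$ gives, inductively, $\|\theta_\tau-\theta_\infty\|\le\frac52\delta+C\kappa\tau\le4\delta$ as long as $\kappa\tau\le c$. If $\lambda=0$, this covers every $\tau\ge\tau_0$. ∎

*Proof of (ii).* The upper bound follows from Theorem 4.1. For the lower bound, write a training input as $x_l=\sum a_{ij}(x_i-x_j)$, summing over same-class pairs. For $\tau\ge\tau_1$,
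$$\tfrac12\le\|f(x_l)\|\le M^2\|W_1x_l\|\le\frac{M^2}\gamma\sum|a_{ij}|\,\|h(x_i)-h(x_j)\|.$$
Hence $\widehat V(h)\ge c$. Theorem 3.4(ii) gives $\mathrm{RNC1}(\tau)\ge c_2e^{-2\kappa\tau}$ for $\tau_1\le\tau\le\kappa^{-2}$, with a constant $c_2>0$.

Take $\tau=\lfloor(\log(c_2/\epsilon)-1)/(2\kappa)\rfloor$. For $\lambda^3\le\epsilon\le c$ and small $\lambda$, this step lies in that interval, and $\mathrm{RNC1}(\tau)>\epsilon$. ∎

### B.5 Proof of Theorem 4.4

*Proof of (i).* We construct an instance in which weight decay holds the parameters near a highly degenerate interpolating point.

**Step 1: the instance.** Choose an even, compactly supported $C^\infty$ function $\chi$ such that

- $\chi(z)=z^{4k}$ near $0$;
- $\chi(z)=1$ near $1$ and near $3$;
- $\chi(z)=1+(z/2-1)^k$ near $2$.

Let $\sigma(z)=z/2+b\chi(z)$, with $b>0$ so small that $\sigma'\in[1/4,3/4]$. Class 1 consists of $x_i=(i,0)$ for $i=1,2,3$, and class 2 consists of $x_4=(0,1)$. The widths are $(d_1,d_2,d_3)=(4,6,2)$.

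We initialize all three weight matrices in block-diagonal form, with one block per class. Since $\sigma(0)=0$, the residual and all gradients are block diagonal. Each block therefore runs gradient descent on its own regularized loss.

The second block starts with first-layer weight $1$, $B^{(2)}=(1/\sigma(1),1)^\top$ and $A^{(2)}=(1,0)$. It interpolates, and $[A^{(2)\top},B^{(2)}]$ is invertible.

The first block has first-layer weights $w\in\mathbb R^3$ and matrices $B^{(1)}\in\mathbb R^{4\times3}$ and $A^{(1)}\in\mathbb R^{1\times4}$. Put $a=A^{(1)}B^{(1)}$. We work within a small distance $\delta$ of
$$w^*=(1,-1,0),\qquad a^*=\tfrac1{2b}(1,1,0).$$
Let $u_j=|w_j|-1$ for $j=1,2$. Put $u=\max(|u_1|,|u_2|)$ and $z=(a_3^2+w_3^2)^{1/2}$. The three residuals are
$$r_i=\tfrac i2\langle a,w\rangle+b(a_1+a_2)-1+b\,i^{4k}a_3w_3^{4k}+\mathbf 1_{\{i=2\}}\,b(a_1u_1^k+a_2u_2^k).$$
Consequently, for a constant $b'>0$,
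$$\Delta:=r_2-\tfrac12(r_1+r_3)=b(a_1u_1^k+a_2u_2^k)-b'a_3w_3^{4k}.\tag{19}$$

**Step 2: trapping.** Let $\Psi=\|w\|^2+2\|a\|$. This is at most the squared parameter norm of the block. Let $\Psi^*$ be its value at $(w^*,a^*)$.

Suppose $r=0$. Since $k$ is even, (19) gives $u^k\le Cz^{4k+1}$, so $u\le Cz^4$. The equation $3r_1-r_3=0$ gives $a_1+a_2=1/b+O(z^4)$. Therefore
$$\|w\|^2\ge2+w_3^2-Cz^4,\qquad \|a\|^2\ge\|a^*\|^2+a_3^2-Cz^4.$$
For small $\delta$, this yields $\Psi\ge\Psi^*+cz^2$. If also $z=0$, then $r=0$ forces $(w,a)=(w^*,a^*)$. By compactness, there is $\omega\in(0,1)$ such that $\max\{\|r\|,\Psi-\Psi^*\}\ge\omega$ on the shell of points at distance between $\delta/2$ and $\delta$ from $(w^*,a^*)$.

Choose $0<\varepsilon<\delta/2$ with $4\varepsilon^2<\omega$, and initialize
$$w=(1,-1,\varepsilon),\qquad A^{(1)}=\big(\|a^*\|^{1/2},0,0,0\big),\qquad B^{(1)}=\begin{pmatrix}a^*/\|a^*\|^{1/2}\\ \varepsilon I_3\end{pmatrix}.$$
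Then $r=0$, and $[A^{(1)\top},B^{(1)}]$ is invertible. The hidden feature matrix is invertible because the vectors $(1)_i$, $(i)_i$ and $(i^{4k})_i$ are independent. Thus the instance belongs to the pyramidal setting. It also satisfies the hypotheses of Theorem 4.3(ii), since $x_1=x_2-x_1$.

The block starts with squared norm $\Psi^*+4\varepsilon^2$, and its regularized loss is nonincreasing for small $\eta$. At all times, therefore, $\Psi<\Psi^*+\omega$ and $\|r\|^2\le\lambda(\Psi^*+1)$. For small $\lambda$, no iterate lies in the shell. For small $\eta$, no step crosses it. All limit points thus lie within distance $\delta/2$ of $(w^*,a^*)$.

**Step 3: stationary points.** In the following estimates, constants are independent of $\delta$, which we take small enough before choosing $\omega$ and $\varepsilon$. At a limit point, put $\lambda'=\lambda/\|A^{(1)}\|^2\asymp\lambda$ and
$$S_0=\sum_ir_i,\qquad S_1=\tfrac12\sum_iir_i,\qquad S_2=\sum_ii^{4k}r_i.$$
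Stationarity in $B^{(1)}$, multiplied on the left by $A^{(1)}$, gives $-\lambda'a_j=\sum_ir_i\sigma(iw_j)$. Stationarity in $w$ gives $-\lambda w_j=a_j\sum_iir_i\sigma'(iw_j)$. For $j=1,2$, these read
$$-\lambda'a_j=S_1w_j+bS_0+br_2u_j^k,\tag{20}$$
$$-\lambda w_j/a_j=S_1+\operatorname{sign}(w_j)\,bkr_2u_j^{k-1}.\tag{21}$$
For $j=3$, they read
$$-\lambda'a_3=S_1w_3+bS_2w_3^{4k},\qquad -\lambda w_3=a_3\big(S_1+4kbS_2w_3^{4k-1}\big).\tag{22}$$

By (21), $|r_2|u^k\le C\delta(\lambda+|S_1|)$. Subtracting the two equations (20) then gives $|S_1|\le C\delta\lambda$. Returning to (20) and (21), we find
$$|S_0|\le C\lambda,\qquad |r_2|u^{k-1}\asymp\lambda.\tag{23}$$
In particular, $|r_2|\ge c\lambda/\delta$. The residuals $r_1,r_3$ are linear combinations of $S_0,S_1,r_2$, so $|S_2|\le C|r_2|$. Also $\Delta=\frac32r_2-\frac12S_0$, so $|\Delta|\asymp|r_2|$.

We claim that $|\Delta|\ge cu^k$. If $z=0$, this follows from (19). Otherwise, multiply the equations (22) by $a_3$ and $w_3$ respectively, and add. Absorbing the $S_1$ term gives $\lambda z^2\le C|r_2||a_3w_3^{4k}|$. By (23),
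$$z^2u^{k-1}\le C|a_3w_3^{4k}|\le Cz^{4k+1}.$$
Hence $u\le Cz^4$, and then $u^k\le Cz^2|a_3w_3^{4k}|$. The last term of (19) dominates, which proves the claim.

It follows that $\lambda\le C|\Delta|u^{k-1}\le C|\Delta|^{2-1/k}$. Since $\Delta$ is a contrast of outputs within one class,
$$\mathrm{RNC1}\ge c\widehat V(f)\ge c\Delta^2\ge c\lambda^{2k/(2k-1)}$$
at every limit point. If $T(\epsilon)$ is finite, we must therefore have $\lambda\le C\epsilon^{1-1/(2k)}$ and $\epsilon\ge\lambda^3$. Theorem 4.3(ii) now gives the bound on $T(\epsilon)$. ∎

*Proof of (ii).* The inputs are linearly independent, so the problem is regular. At a limit point, let $Q=AB$ and let $r_i$ be the $i$-th column of $R$. Stationarity in $W_1$ and orthogonality give
$$\lambda W_1x_i=-\|x_i\|^2\operatorname{diag}\big(\sigma'(W_1x_i)\big)Q^\top r_i.$$
Since $\sigma(t)/t\in[\gamma,1]$ for $t\ne0$, there are diagonal matrices $\Lambda_i$ with entries in $[\gamma^2,1]$ such that
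$$-\lambda f(x_i)=\|x_i\|^2Q\Lambda_iQ^\top r_i.$$
By (5), $\|r_i\|\asymp\lambda$. Let $\Delta=\|f(x_1)-f(x_2)\|=\|r_1-r_2\|$. Then
$$\begin{aligned}\gamma^2\|x_1\|^2\|Q^\top r_1\|^2&\le-\lambda\langle r_1,f(x_1)\rangle\\&\le-\lambda\langle r_2,f(x_2)\rangle+C\lambda\Delta\\&\le\|x_2\|^2\|Q^\top r_1\|^2+C\lambda\Delta.\end{aligned}$$
As $\|x_2\|<\gamma\|x_1\|$, this gives $\Delta\ge c\lambda$, and hence $\mathrm{RNC1}\ge c\lambda^2$. A finite $T(\epsilon)$ thus requires $\lambda\le C\sqrt\epsilon$. Theorem 4.3(i) completes the proof. ∎

### B.6 Proof of Proposition 4.5

Let $m$ be large and put $s=m^{-(L-1/2)}$. Until $m$ is fixed, constants do not depend on it. Class $j\in\{1,2\}$ consists of $\pm se_j\in\mathbb R^2$, and all hidden widths equal $4$. Initialize $W_1$ with rows $me_1^\top,-me_1^\top,me_2^\top,-me_2^\top$. Set $W_\ell=mI$ for $2\le\ell<L$, and
$$W_L=a\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad \frac1a=\varphi_{L-1}(s)+\varphi_{L-1}(-s),$$
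where $\varphi_j$ is the $j$-fold iterate of $t\mapsto\sigma(mt)$.

Each $\varphi_j$ is convex and vanishes at zero, so $\varphi_j(-s)\ge-\varphi_j(s)$. With $y=m\varphi_{L-2}(s)\asymp m^{-1/2}$, we obtain
$$1/a\ge\sigma(y)+\sigma(-y)\ge c/m.$$
Thus $R(\theta_0)=0$ and $\|\theta_0\|\le\bar m:=Cm$. The matrix $\sigma(W_1X)$ has two diagonal blocks, each with determinant $\sigma(ms)^2-\sigma(-ms)^2>0$. So the initialization conditions hold.

For small $\eta,\lambda$, the regularized loss is nonincreasing, as in Lemma B.3. Hence $\|\theta_\tau\|\le\bar m$ and $|R_\tau|\le1/2$ for all $\tau$.

At any such parameter, let $y_\ell^\pm$ be the preactivations of $\pm se_1$ in layer $\ell$. We have $\|y_\ell^\pm\|\le\bar m^\ell s$ and $y_1^++y_1^-=0$. Since $|\sigma(t)-\sigma'(0)t|\le Ct^2$,
$$\|y_{\ell+1}^++y_{\ell+1}^-\|\le\bar m\big(\|y_\ell^++y_\ell^-\|+C\bar m^{2\ell}s^2\big).$$
By induction, $\|y_{L-1}^++y_{L-1}^-\|\le C\bar m^{2L-3}s^2\le Cm^{-2}$.

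On the other hand, $\|f(se_1)\|\ge1/2$ forces $\|y_{L-1}^+\|\ge1/(2\bar m)$. Fix $m$ large enough that these two bounds imply $\|y_{L-1}^+-y_{L-1}^-\|\ge1/(2\bar m)$. Then
$$\|g(se_1)-g(-se_1)\|\ge\frac\gamma{2\bar m}$$
at every step. These inputs share a class and $G$ is bounded, so $\mathrm{RNC1}(\tau)\ge c$ for all $\tau$. ∎
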